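# Sharp Limits on Bayesian Tracking of Rare Rule Switches by a Stimulus-Driven Divisive Normalization Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking a hidden rule requires a memory that resists noise yet yields to change. A circuit combining divisive normalization with self-excitation has been proposed to approximate Bayesian inference in such tasks, but the quality of the approximation has not been established. Here, we determine its worst-case quality in the limit of rare rule switches. We assume that observations take finitely many values, each possible under every rule, and that the input depends only on the current observation. We also assume that the circuit returns to its attractor between trials and that choices maximize affine scores. For two rules, we prove: (1) *a universal guarantee*, that for every pair of observation laws, two excitatory units achieve at most $2\ln2\approx1.386$ times the Bayes error; and (2) *a matching lower bound*, that no number of units, parameter setting or input waveform reduces this worst-case factor. No constant factor is possible (a) if all stimuli have the same total input, or (b) if there are three rules. The guarantee rests on an asymmetric extension of the Kearns–Saul inequality, which specifies how much each observation should make the circuit forget.

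## 1 Introduction

An animal in a changing environment must infer the current rule from evidence that is unreliable on any single occasion. This places two demands on a neural circuit: (i) *averaging*, so that a chance run of misleading evidence does not overturn a correct belief, and (ii) *forgetting*, so that an obsolete belief is soon abandoned. The Bayes filter balances them optimally, and its error is known to first order when switches are rare [1]. It therefore provides an exact standard for a proposed circuit.

Among circuit models, dynamic divisive normalization discounts past activity [2], and with self-excitation it supports a continuum of persistent states [3]. Su et al. [4] introduced the Recurrent Divisive Normalization (RDN) circuit, which stores normalized inputs on a continuous attractor. They simulated it in a probabilistic Wisconsin Card Sorting Test and interpreted its behavior as approximate Bayesian belief updating. Subsequent work examined the slow manifolds of trained versions of the circuit [5].

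Among inference algorithms, leaky integration is a classical substitute for the Bayes filter [6, 7]. It loses a constant factor in detecting a Gaussian mean shift [8], and discounted log-likelihoods attain the optimal order of error under rare switches [9, 10]. The closest result is due to Pambukyan and Nersisyan [11]. For two symmetrically switching regimes in Gaussian noise of common variance, they showed that exponential weights lose at most a factor $2\ln2$. They proved this exact among averaging times of order at most the mean time between switches. They also showed that a two-block window attains the Bayes rate in that setting, and that uniform windows lose more when there are more regimes.

In these performance analyses the rate of forgetting does not depend on the observations. The RDN circuit is more flexible: its total input controls how much it forgets, so each observation can have its own rate. This raises a question: when every parameter and every stimulus is chosen optimally, how close to Bayesian can the circuit be?

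In this paper, we answer the question for rare switches, observation-driven inputs, complete settling between trials, and affine readouts. With two rules, we show that $2\ln2$ is achievable for *every* pair of strictly positive laws on a finite set, however asymmetric. We show that this constant is optimal over all observation-dependent forgetting rates and all time scales. Such rates are necessary, because with a fixed rate the worst-case factor is infinite. With three rules, it is infinite even when the rates are chosen freely.

## 2 A recurrent divisive normalization model with a switching rule

The circuit of [4] has $N$ excitatory units and one inhibitory pool:

$$
\tau_R\dot R_a=-R_a+\frac{\beta R_a+I_a}{\eta+G},\qquad
\tau_G\dot G=-G+\sum_{a=1}^N w_aR_a. \tag{1}
$$

Here $I_a\ge0$ and $\tau_R,\tau_G,w_a>0$. We work in the memory regime $\beta>\eta>0$ and put $m=\beta-\eta$. Without input, the attractor is $\sum_aw_aR_a=G=m$.

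A *task* consists of $n\ge2$ distinct, strictly positive laws $P_1,\dots,P_n$ on a finite set $\mathcal X$. The hidden rule $Z_t$ is a stationary Markov chain. On each trial it switches with probability $h$, to a uniformly chosen other rule. Given the rules, the observations $X_t\sim P_{Z_t}$ are independent. Write $K_{ij}=\mathrm{KL}(P_i\|P_j)$ and $L=\ln(1/h)$. Khasminskii and Zeitouni [1, Theorem 1] proved that the least stationary error probability in estimating $Z_t$ from the observations up to trial $t$ is

$$
e^*=(1+o(1))\,\frac{hL}{n(n-1)}\sum_{i\ne j}\frac1{K_{ij}},\qquad h\to0. \tag{2}
$$

A *design* specifies:

1. the size and parameters of the circuit;
2. for each $x\in\mathcal X$, a bounded, piecewise continuous, nonnegative input waveform $I^x$ of finite duration;
3. affine scores $c_1,\dots,c_n$ of the firing rates.

All of these may depend on the task and on $h$. On trial $t$ the circuit receives $I^{X_t}$ and then *settles*, meaning that we take the limit of a long delay without input. This idealizes the trial interval of about twenty time constants used in [4]. The circuit then chooses the rule with the largest score, with ties going to the smallest index. The highest-belief readout of [4] is a special case.

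Let $e$ be the stationary probability of a wrong choice. Our measure of performance is

$$
\kappa=\liminf_{h\to0}\ \inf_{\text{designs}}\ \frac{e}{e^*}. \tag{3}
$$

The task is held fixed in this limit.

## 3 Model analysis

### 3.1 Dynamics within a trial

Put $S=\sum_aw_aR_a$, $T=\sum_aw_aI_a$ and $\rho_a=w_aR_a/S$. As in the appendix of [4], Eq. (1) gives

$$
\tau_R\dot S=-S+\frac{\beta S+T}{\eta+G},\qquad
\tau_G\dot G=S-G,\qquad
\tau_R\dot\rho_a=\frac{w_aI_a-T\rho_a}{S(\eta+G)}. \tag{4}
$$

Without input, $\rho$ is constant, and

$$
\frac{d}{ds}\left[\tau_R(S-m\ln S)+\tau_G\int_m^G\frac{g-m}{\eta+g}\,dg\right]=-\frac{(G-m)^2}{\eta+G}.
$$

The bracket has compact sublevel sets in $\{S>0,\ G\ge0\}$. LaSalle's principle therefore gives $(S,G)\to(m,m)$ for all time constants. This equilibrium is exponentially stable, since its Jacobian has trace $-1/\tau_G$ and determinant $m/(\beta\tau_R\tau_G)$.

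Each trial thus starts from $(S,G)=(m,m)$, and the trajectory of $(S,G)$ depends only on the waveform $T$. Solving the linear equation for $\rho$ gives

$$
\rho_t=(1-\alpha(X_t))\,\rho_{t-1}+\alpha(X_t)\,u(X_t), \tag{5}
$$

where $u(x)$ is a probability vector and

$$
\alpha(x)=1-\exp\left(-\int\frac{T\,ds}{\tau_RS(\eta+G)}\right)\in[0,1).
$$

Whatever its waveform, a stimulus therefore acts as one step of a delta rule [12], with a learning rate shared by all units. Stimuli with the same total waveform $T$ have the same learning rate. If $\alpha\equiv0$, the choice never changes. Otherwise Eq. (5) has a unique stationary version.

### 3.2 Performance of the model with graded total input

Consider two rules, and let $\ell=\ln(P_1/P_2)$. Theorem 1 (see Appendix) constructs a function $\lambda\ge0$, positive wherever $\ell\ne0$, such that

$$
E_{P_1}\lambda=K_{12},\qquad E_{P_2}\lambda=K_{21},
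$$

and, for $0\le y\le1$,

$$
E_{P_1}e^{-(1-y)(\ell-y\lambda)}\le1,\qquad E_{P_2}e^{(1-y)(\ell+y\lambda)}\le1. \tag{6}
$$

If the outcomes come in mirror-image pairs, one may take $\lambda=\ell\tanh(\ell/2)$. Eq. (6) then follows from the Kearns–Saul inequality [13]. Theorem 1 removes the need for symmetry.

Choose $Y\ge1$ with $|\ell|\le Y\lambda$. Use two units and, for a duration $\Delta$, apply the constant inputs

$$
w_1I_1^x=\frac{\varepsilon\tau_Rm\beta}{2\Delta}\Big(\lambda(x)+\frac{\ell(x)}Y\Big),\qquad
w_2I_2^x=\frac{\varepsilon\tau_Rm\beta}{2\Delta}\Big(\lambda(x)-\frac{\ell(x)}Y\Big). \tag{7}
$$

Their difference carries the evidence, and their sum sets the amount of forgetting. The variable $y=Y(\rho_1-\rho_2)$ then moves by approximately $\varepsilon(\ell-\lambda y)$ per trial, and it rests near $1$ or $-1$ according to the rule.

After a switch to rule 1, $y$ needs about $\ln2/(\varepsilon K_{12})$ trials to reach zero. Between switches, Eq. (6) limits the probability of a wrong sign to about $e^{-1/(2\varepsilon)}$. This suggests taking $\varepsilon$ close to $1/(2L)$. Theorem 2 makes the argument rigorous and gives

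$$
\kappa\le2\ln2\qquad\text{for every two-rule task.} \tag{8}
$$

The construction works for all circuit parameters in the memory regime, and it does not require settling.

### 3.3 Constraints on the model with arbitrary inputs

Theorem 3 shows that any design with $e=O(hL)$ must have its largest learning rate of order $1/L$. Along a subsequence, with time measured in units of $L$ trials, each difference between two scores follows a flow

$$
\dot y=E_\pi(\varphi-\lambda y). \tag{9}
$$

Here $\pi$ is the current distribution of observations, $\varphi$ depends on the pair of rules, and $\lambda$ is common to all pairs.

Two requirements then compete. Every sequence of observations that overturns a correct choice must be sufficiently improbable, which limits forgetting. Each true switch causes errors until the flow crosses zero, which penalizes slow forgetting. All our lower bounds come from this competition.

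## 4 Application

### 4.1 Discrimination between two rules

The simplest task has a binary cue that indicates the current rule with probability $(1+\theta)/2$. For $0<\theta<1/3$, Theorem 4 gives

$$
\kappa\ge2\ln2\,(1-9\theta^2)\Big(\frac{1-\theta}{1+\theta}\Big)^2.
$$

Letting $\theta\to0$ and using Eq. (8), we obtain

$$
\sup_{\text{two-rule tasks}}\kappa=2\ln2. \tag{10}
$$

The same theorem shows that $\kappa>1$ for every task. In particular, the circuit is not asymptotically Bayes-optimal for a cue with the 70% reliability used in [4].

The card-sorting inputs of [4] have the same total on every trial. To see what this restriction can cost, let $M\ge3$ and $\sigma=e^M/(1+e^M)$, and consider the following laws.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $P_1$ | $0.7(1-1/M)$ | $0.3(1-1/M)$ | $\sigma/M$ | $(1-\sigma)/M$ |
| $P_2$ | $0.7(1-1/M)$ | $0.3(1-1/M)$ | $(1-\sigma)/M$ | $\sigma/M$ |
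| $P_3$ | $0.3(1-1/M)$ | $0.7(1-1/M)$ | $\sigma/M$ | $(1-\sigma)/M$ |

*Table 1. A frequent, moderately reliable cue ($x_1,x_2$) and a rare, decisive cue ($x_3,x_4$).*

Rules 1 and 2 differ only through the rare cue. On this two-rule task, designs whose stimuli all have the same total waveform lose a factor of at least $M/(7\ln M)$ (Theorem 5). They go on forgetting during the long stretches in which nothing informative happens. The inputs in Eq. (7) vanish on those trials and lose at most $2\ln2$.

### 4.2 Inference among three rules

Now use all three rules in Table 1. Every divergence $K_{ij}$ lies between $1/5$ and $3/2$, so the leading constant in the Bayes error is bounded in $M$. Each pair of rules, taken alone, can be tracked within the factor $2\ln2$. Nevertheless, Theorem 5 gives

$$
\kappa\ge\frac{M}{700\ln^2M}. \tag{11}
$$

The obstruction is the shared learning rate. Forgetting on frequent cues erases the distinction between rules 1 and 2. Forgetting on rare cues erases the distinction between rules 1 and 3. To protect both, the circuit must hardly forget at all, and it then responds slowly to switches.

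Extreme likelihood ratios are not needed for an unbounded gap. For three coins with biases $1/2$, $1/2+\theta$ and $3/4$, Theorem 5 gives $\kappa\ge c\ln(1/\theta)$ for small $\theta$, with an absolute constant $c>0$. This second example extends to all designs a mechanism found for uniform windows in [11]: a large jump is followed on the time scale of the finest distinction.

## 5 Discussion and conclusion

Under the protocol of Section 2, these results give an exact meaning to approximate Bayesian inference in the RDN circuit. With two rules, the worst-case loss is $2\ln2-1$, about 39%. Attaining this guarantee requires the total input to vary with the observation. With three rules, one inhibitory pool gives no uniform guarantee. The lower bounds use only the recursion (5), so they also apply to other memories with a scalar, observation-dependent forgetting gate and affine scores.

The results have three limitations. First, the lower bounds assume complete settling, so they leave open whether transient inhibition could carry useful information between closely spaced trials. Second, the input depends only on the observation. In the three-rule simulations of [4] it also depends on the circuit's own choice, and our lower bounds do not cover that protocol. Third, the constants describe the limit $h\to0$ and are not predictions for blocks of ten trials.

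A natural next question is whether choice-dependent input, or a second inhibitory pool, restores a universal constant for three rules.

## References

[1] R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 63:1–10, 1996.

[2] K. Louie, T. LoFaro, R. Webb, and P. W. Glimcher. Dynamic divisive normalization predicts time-varying value coding in decision-related circuits. *Journal of Neuroscience*, 34:16046–16057, 2014.

[3] B. Shen, K. Louie, and P. Glimcher. Flexible control of representational dynamics in a disinhibition-based model of decision-making. *eLife*, 12:e82426, 2023.

[4] J. Su, W. Wang, Z. Gu, D. Wang, and T. Qian. A unified cortical circuit model with divisive normalization and self-excitation for robust representation and memory maintenance. arXiv:2508.12702, 2025.

[5] Z. Gu, J. Su, W. Wang, C. Liu, T. Qian, and D. Wang. Divisive normalization shapes low-rank slow manifolds for continuous working memory. arXiv:2608.01947, 2026.

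[6] A. J. Yu and J. D. Cohen. Sequential effects: Superstition or rational behavior? *Advances in Neural Information Processing Systems*, 21, 2008.

[7] A. Veliz-Cuba, Z. P. Kilpatrick, and K. Josić. Stochastic models of evidence accumulation in changing environments. *SIAM Review*, 58:264–289, 2016.

[8] M. S. Srivastava and Y. Wu. Comparison of EWMA, CUSUM and Shiryayev–Roberts procedures for detecting a shift in the mean. *Annals of Statistics*, 21:645–670, 1993.

[9] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed. Adaptive social learning for slow Markov chains. *IEEE Transactions on Signal Processing*, 2025.

[10] Y. Zhao, O. Eberhard, M. Khammassi, A. H. Sayed, and M. Muehlebach. Why linear recurrent memory works in partially observable reinforcement learning. arXiv:2605.31261, 2026.

[11] A. Pambukyan and H. Nersisyan. Sliding-window detection of hidden regimes under stochastic switching. arXiv:2611.34905, 2026.

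[12] R. A. Rescorla and A. R. Wagner. A theory of Pavlovian conditioning. In *Classical Conditioning II*, 64–99, 1972.

[13] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *Uncertainty in Artificial Intelligence*, 1998.

[14] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

## A Technical Appendices

### A.1 An exponential inequality for likelihood ratios

**Theorem 1.** *Let $P,Q$ be distinct, strictly positive laws on a finite set, and let $\ell=\ln(P/Q)$. There is a function $\lambda\ge0$, positive wherever $\ell\ne0$, with $E_P\lambda=\mathrm{KL}(P\|Q)$ and $E_Q\lambda=\mathrm{KL}(Q\|P)$, such that*

$$
E_Pe^{-(1-y)(\ell-y\lambda)}\le1,\qquad E_Qe^{(1-y)(\ell+y\lambda)}\le1\qquad(0\le y\le1).
$$

*Proof.* Put $K=\mathrm{KL}(P\|Q)$ and $K'=\mathrm{KL}(Q\|P)$.

**Two outcomes.** Let $x\in\{0,1\}$, with $P(1)=p>q=Q(1)$. A function of $x$ is determined by its means under $P$ and $Q$. Hence $\ell$ is as follows, and we define $\lambda$ to have the required means:

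$$
\ell(x)=\frac{K(x-q)-K'(p-x)}{p-q},\qquad
\lambda(x)=\frac{K(x-q)+K'(p-x)}{p-q}.
$$

To check positivity, write $K=E_Qf_1(P/Q)$ and $K'=E_Qf_2(P/Q)$, where $f_1(z)=z\ln z-z+1$ and $f_2(z)=z-1-\ln z$. Both functions and their first derivatives vanish at $1$, and $f_1''(z)=zf_2''(z)$. It follows that

$$
\frac{1-p}{1-q}<\frac K{K'}<\frac pq.
$$

These inequalities say that $\lambda(1)>0$ and $\lambda(0)>0$.

The definition of $\lambda$ is unchanged on exchanging the laws and relabeling the outcomes, so it suffices to prove the first inequality. With $r=1-y$,

$$
r(\ell-y\lambda)=g(r)(x-p)+r^2K,\qquad g(r)=\frac{r\,[\,rK+(2-r)K'\,]}{p-q}\ge0.
$$

Let $\psi(u)=\ln E_Pe^{-u(X-p)}$, which increases from $0$ to $\infty$ on $[0,\infty)$. We must show that $\psi(g(r))\le r^2K$.

Put $\mu=\psi'(u)$. Then

$$
\psi''=V(\mu):=(p-\mu)(1-p+\mu)=v_0+v_1\mu-\mu^2,\qquad
\psi=\int_0^\mu\frac{\nu\,d\nu}{V(\nu)},
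$$

with $v_0=p(1-p)$ and $v_1=2p-1$. Define $\Theta(z)\ge0$ by $\psi(\Theta(z))=z^2/2$ for $z\ge0$. For $z>0$ we have $\Theta'=z/\mu$ and $d\mu/dz=zV/\mu$. Two further differentiations give

$$
\Theta'''=\frac{zV}{\mu^5}\Big[z^2(3v_0+2v_1\mu-\mu^2)-3\mu^2\Big].
$$

The bracket is nonnegative, because the Cauchy–Schwarz inequality gives

$$
\frac{\mu^4}4\le\int_0^\mu\frac{\nu\,d\nu}{V(\nu)}\int_0^\mu\nu V(\nu)\,d\nu
=\frac{z^2\mu^2}4\Big(v_0+\frac23v_1\mu-\frac12\mu^2\Big).
$$

Thus $F(r)=\Theta(r\sqrt{2K})$ has $F'''\ge0$ on $(0,1]$.

Since $\ell=g(1)(x-p)+K$, tilting $P$ by $e^{-g(1)x}$ produces $Q$. Hence $\psi(g(1))=K$ and $\psi'(g(1))=p-q$. Consequently,

$$
F(0)=g(0),\qquad F(1)=g(1),\qquad F'(1)=\frac{2K}{p-q}=g'(1).
$$

So $g$ is the quadratic Hermite interpolant of $F$ at $0,1,1$. For $0<r<1$, the remainder formula gives some $\zeta\in(0,1)$ with

$$
F(r)-g(r)=\tfrac16F'''(\zeta)\,r(1-r)^2\ge0.
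$$

Therefore $\psi(g(r))\le\psi(F(r))=r^2K$ on $[0,1]$.

**General alphabets.** We use the standard decomposition into two-outcome experiments. Let $d=\sum_{\ell(x)>0}(P(x)-Q(x))$. For each pair with $\ell(x)>0>\ell(x')$, form a component containing a fraction $(Q(x')-P(x'))/d$ of the outcome $x$ and a fraction $(P(x)-Q(x))/d$ of the outcome $x'$.

The fractions assigned from each outcome sum to one. Each component has the same mass under $P$ and $Q$, so its conditional laws have the original log-likelihood ratios. Define $\lambda$ in each component by the two-outcome formula, and put $\lambda=0$ where $\ell=0$. Averaging over components proves all assertions on this enlarged alphabet.

Finally, let $\lambda(x)$ be the average over the copies of $x$, weighted by their fractions. This preserves the means and positivity. By Jensen's inequality it does not increase either exponential moment. ∎

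### A.2 Upper bound for two rules

**Theorem 2.** *Fix a two-rule task, parameters $\beta>\eta>0$ and $\tau_R,\tau_G,w_1,w_2>0$, and a duration $\Delta>0$. Use the inputs (7), and choose rule 1 when $w_1R_1\ge w_2R_2$. For a suitable $\varepsilon=\varepsilon(h)$,*

$$
e\le(2\ln2+o(1))\,e^*.
$$

*The bound also holds without settling, for any fixed trial length at least $\Delta$. In that case the circuit starts on its attractor, and $e$ is the upper limit of the error probability as $t\to\infty$.*

*Proof.* Fix $0<\delta<1/2$ and put $\varepsilon=(1-\delta-\delta^2)/(2L)$. Constants below may depend on $\delta$, but not on $h$.

The total input is $O(\varepsilon)$. Exponential stability keeps $(S,G)$ within $O(\varepsilon)$ of $(m,m)$ at all times, with or without settling. During a stimulus, Eq. (4) gives

$$
\dot y=\frac\varepsilon\Delta\,\frac{m\beta}{S(\eta+G)}\,(\ell-\lambda y),\qquad y=Y(\rho_1-\rho_2)\in[-Y,Y].
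$$

Between stimuli, $y$ is constant. Thus, uniformly,

$$
y_t=y_{t-1}+\varepsilon\big(\ell(X_t)-\lambda(X_t)y_{t-1}\big)+O(\varepsilon^2). \tag{12}
$$

We analyze a run of trials under rule 1, starting from any reachable state. Rule 2 is symmetric.

**Typical motion.** The conditional mean of $\ell-\lambda y$ is $K_{12}(1-y)$, and the deviations from it are bounded martingale differences. Summing Eq. (12) gives, uniformly in $k$,

$$
E\big|y_k-1-(1-\varepsilon K_{12})^k(y_0-1)\big|^2=O(\varepsilon). \tag{13}
$$

**Rare errors.** Put $\gamma=1-\delta$ and $r(y)=\min\{1,(1-y)_+\}$. We claim that, for some $c>0$ and all $y$,

$$
E_{P_1}e^{-\gamma r(y)(\ell-y\lambda)}\le1-c\,r(y)^2. \tag{14}
$$

For $y\in[0,1]$, the function $s\mapsto E_{P_1}e^{-s(\ell-y\lambda)}$ equals $1$ at $s=0$. By Theorem 1, it is at most $1$ at $s=1-y$. Its second derivative is bounded away from zero for $(s,y)\in[0,1]^2$, because $E_{P_2}(\ell-y\lambda)<0$ shows that $\ell-y\lambda\not\equiv0$. Strong convexity gives Eq. (14). The case $y<0$ follows from $y=0$ since $\lambda\ge0$, and the case $y>1$ is trivial.

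Let $W(y)=\int_y^\infty r(u)\,du$ and $\Phi_t=e^{\gamma W(y_t)/\varepsilon}$. Since $W'=-r$ is Lipschitz, Eqs. (12) and (14) give

$$
E[\Phi_t\mid\text{past}]\le\big(1-c\,r(y_{t-1})^2\big)(1+C\varepsilon)\,\Phi_{t-1}.
$$

For small $\varepsilon$, the right side is at most $(1-c\delta^2/2)\Phi_{t-1}$ if $r(y_{t-1})\ge\delta$. Otherwise it is at most $2e^{\delta^2/(2\varepsilon)}$. Iterating,

$$
E\Phi_k\le(1-c\delta^2/2)^ke^{C/\varepsilon}+Ce^{\delta^2/(2\varepsilon)}.
$$

We have $W(y)\ge1/2$ for $y\le0$. Markov's inequality therefore gives a constant $C_1$ such that

$$
\Pr(y_k\le0)\le C_1e^{-(\gamma-\delta^2)/(2\varepsilon)}=C_1h\qquad(k\ge C_1/\varepsilon). \tag{15}
$$

**Total error.** By Eq. (15), runs of age at least $C_1/\varepsilon$ contribute $O(h)$ to the error. A run of rule 1 of a given younger age $k$ has probability at most $h/2$.

Given such a run, the preceding $\lceil\varepsilon^{-2}\rceil$ trials all belonged to rule 2 with probability $1-o(1)$. Applying Eq. (13) first to those trials and then to the current run yields

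$$
y=1-2e^{-\varepsilon K_{12}k}+o(1)
$$

in probability, uniformly in $k$. The conditional error probability thus tends to zero uniformly for $\varepsilon K_{12}k\ge\ln2+\delta$. Summing over ages and over both rules,

$$
e\le\frac h{2\varepsilon}\,(\ln2+\delta+o(1))\Big(\frac1{K_{12}}+\frac1{K_{21}}\Big)
=\Big(\frac{2(\ln2+\delta)}{1-\delta-\delta^2}+o(1)\Big)e^*.
$$

Let $\delta$ tend to zero sufficiently slowly with $h$. ∎

### A.3 The limiting flow of an accurate design

A *control* is a piecewise continuous path $\pi(s)$ of laws on $\mathcal X$, defined on a finite interval. Its *cost under rule $i$* is $\int\mathrm{KL}(\pi(s)\|P_i)\,ds$. We write $\ln^+u=\ln\max\{u,1\}$.

**Theorem 3.** *Fix a task, and suppose that a sequence of designs with $h\to0$ has $e=O(hL)$. Along a subsequence, $L\alpha\to\lambda$, where $\lambda\ge0$ and $\lambda\not\equiv0$. Moreover, there are functions $\varphi^{ij}=-\varphi^{ji}$ on $\mathcal X$ with the following properties. Put*

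$$
\lambda_\pi=E_\pi\lambda,\qquad\lambda_l=\lambda_{P_l},\qquad y_l^{ij}=E_{P_l}\varphi^{ij}/\lambda_l.
$$

*(a) For $i\ne j$, we have $y_i^{ij}>0>y_j^{ij}$.*

*(b) Every control that carries the flow $\dot y=E_\pi(\varphi^{ij}-\lambda y)$ from $y_i^{ij}$ into $(-\infty,0]$ has cost at least $1$ under rule $i$.*

*(c) Along the subsequence,*

$$
\liminf\frac e{hL}\ge\frac1{n(n-1)}\sum_{l\ne i}D_{li},\qquad
D_{li}=\max_{j\ne i}\frac1{\lambda_i}\ln^+\!\Big(1-\frac{y_l^{ij}}{y_i^{ij}}\Big).
$$

*Proof.* Let $p_0=\min_{i,x}P_i(x)$ and $\varepsilon=\max_x\alpha(x)$. Since $e\to0$, we may assume $\varepsilon>0$.

Fix $i<j$. By Eq. (5), the score difference $y=c_i-c_j$ satisfies

$$
y_t=(1-\alpha(X_t))y_{t-1}+b(X_t)
$$

for some function $b$. Choosing $i$ requires $y\ge0$, and choosing $j$ requires $y<0$. If $b\equiv0$, then $y=0$ in stationarity and $j$ is never chosen. We may therefore rescale $y$ so that $\max|b|=\varepsilon$.

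Expand $y_t$ as a series over past trials. Conditionally on any rule sequence, $E(1-\alpha(X_t))^2\le1-p_0\varepsilon$, so

$$
\|y_t\|_{2}\le\varepsilon\sum_{k\ge0}(1-p_0\varepsilon)^{k/2}\le2/p_0. \tag{16}
$$

**Step 1: $\varepsilon L$ is bounded above.** Suppose $b(x)=\varepsilon$ for some $x$; the other sign is symmetric. Given any rule sequence, $|y_0|\le4/p_0$ with probability at least $3/4$. Each occurrence of $x$ raises a nonpositive $y$ by at least $\varepsilon$ and keeps a positive $y$ positive. Thus $k=\lceil4/(p_0\varepsilon)\rceil+1$ repetitions make $y$ positive, which is an error when $Z_k=j$. Hence $e\ge3p_0^k/(4n)$. Since $e=O(hL)$, this gives $\varepsilon=O(1/L)$.

**Step 2: $\varepsilon L$ is bounded away from zero.** Suppose instead that $\varepsilon L\to0$ along a subsequence. Let $a_k$ be the error probability at trial $k$ given $Z_0=i$ and $Z_1=\dots=Z_k=j$, plus the same quantity with $i,j$ exchanged. Then

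$$
e\ge\frac h{n(n-1)}\sum_{k\ge1}(1-h)^{k-1}a_k.
$$

So there is $k=O(L)$ with $a_k\le\delta:=1/20$. Since $k\varepsilon\to0$, every word $U$ of length $k$ acts as $y\mapsto A_Uy+B_U$ with $0.9\le A_U\le1$.

Let $Y^i$ and $Y^j$ have the laws of $y_0$ given $Z_0=i$ and $Z_0=j$. Then $Y^i\ge0$ and $Y^j<0$ with probability $1-o(1)$. Let $U,U_1,U_2$ have law $P_i^{\otimes k}$ and let $V,V_1,V_2$ have law $P_j^{\otimes k}$. Take all these variables to be independent. The bound on $a_k$ says that each of

$$
A_UY^j+B_U\ge0,\qquad A_VY^i+B_V<0
$$

holds with probability at least $1-\delta$. In particular, each of $B_U>0$ and $B_V<0$ holds with probability at least $1-\delta-o(1)$.

Given $Z_0=i$, the rule was constant during the preceding $2k$ trials with probability $1-o(1)$. Applying $U_1$ and then $U_2$ to $Y^i$ therefore changes its law by $o(1)$ in total variation. Now apply $V$. With probability at least $1-3\delta-o(1)$, we have $Y^i\ge0$ and $B_{U_1},B_{U_2}>0$, and the final state is negative. On this event,

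$$
-B_V>0.9\,(0.9B_{U_1}+B_{U_2})>\min(B_{U_1},B_{U_2}).
$$

Symmetrically, $B_U>\min(-B_{V_1},-B_{V_2})$ with probability at least $1-3\delta-o(1)$.

Use the first conclusion for $V=V_1,V_2$ and the second for $U=U_1,U_2$. With probability at least $1-12\delta-o(1)>0$, all four hold, and then

$$
\min(-B_{V_1},-B_{V_2})>\min(B_{U_1},B_{U_2})>\min(-B_{V_1},-B_{V_2}).
$$

This is a contradiction.

**Step 3: the limit.** Pass to a subsequence on which $L\alpha\to\lambda$ and, for every pair $i<j$, $Lb\to\varphi^{ij}$. By Step 2 none of these limits vanishes identically. Every $\lambda_l$ is positive because $P_l$ has full support. We drop the superscript $ij$.

By the law of large numbers, a block $U$ of $\lfloor sL\rfloor$ independent observations from $\pi$ satisfies

$$
A_U\to e^{-\lambda_\pi s},\qquad B_U\to E_\pi\varphi\int_0^se^{-\lambda_\pi u}\,du
$$

in probability. This is the time-$s$ map of Eq. (9). Given $Z_0=l$, the last $\lfloor sL\rfloor$ trials belong to rule $l$ with probability $1-o(1)$. Using Eq. (16) and letting $s\to\infty$, we see that $y_0\to y_l$ in conditional probability. Since $e\to0$, it follows that $y_i\ge0\ge y_j$. As $\varphi\not\equiv0$, it must take both signs.

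**Step 4: cost of an error.** We use the standard change of measure for large-deviation lower bounds [14]. Consider a piecewise constant control of cost $J$ under rule $i$ that carries $y_i$ to a negative value. Condition on rule $i$ holding throughout the corresponding $O(L)$ trials, an event of probability $1/n-o(1)$.

If the observations are instead drawn according to the control, the final $y$ is negative with probability tending to one. The log-likelihood ratio of these observations against $P_i$, divided by $L$, tends to $J$ in probability. Under the true law, therefore, $e\ge e^{-(J+o(1))L}$. This forces $J\ge1$.

General controls follow by approximation, since the endpoint and cost are continuous. A path ending at zero can be continued below zero at arbitrarily small cost, using an outcome with $\varphi(x)<0$. This proves (b), and it also excludes $y_i=0$. The same argument with signs reversed applies to rule $j$, completing (a) and (b).

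**Step 5: cost of a switch.** After a switch from $l$ to $i$, the limiting trajectory is $y_i-(y_i-y_l)e^{-\lambda_is}$. For $0<s<D_{li}$, it is negative for some pair $(i,j)$. The conditional error probability at age $\lceil sL\rceil$ then tends to one. Each such age and direction of switch has probability $(1+o(1))h/(n(n-1))$. Summing and applying Fatou's lemma proves (c). ∎

### A.4 Sharpness of the constant

In the remaining proofs there is nothing to show if $\kappa=\infty$. Otherwise, apply Theorem 3 to a sequence attaining the lower limit in Eq. (3). For a pair $(i,j)$, put

$$
f_{ij}=\frac{y_i}{y_i-y_j},\qquad v=\frac{y_i-y}{y_i-y_j}.
$$

Then $f_{ij}+f_{ji}=1$. The resting points are $v=0$ and $v=1$, and the decision boundary is $v=f_{ij}$.

The constant control $P_j$ gives $\dot v=\lambda_j(1-v)$ and costs $K_{ji}$ per unit time under rule $i$. Theorem 3 therefore gives

$$
D_{ij}\ge\frac1{\lambda_j}\ln\frac1{1-f_{ij}}\ge\frac1{K_{ji}}. \tag{17}
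$$

**Theorem 4.** *(a) Every task has $\kappa>1$.*

*(b) For two Bernoulli laws with means $(1\pm\theta)/2$, where $0<\theta<1/3$,*

$$
\kappa\ge2\ln2\,(1-9\theta^2)\Big(\frac{1-\theta}{1+\theta}\Big)^2.
$$

*Proof.* Let $\Lambda$ be the largest value of $P_i/P_j$ or $P_j/P_i$, so that $\Lambda^{-1}\le\lambda_i/\lambda_j\le\Lambda$. Consider

$$
\pi=P_i+2\omega(P_j-P_i),\qquad\omega=\frac{\lambda_iv}{\lambda_iv+\lambda_j(1-v)}\le\Lambda v.
$$

Whenever $\pi$ is a probability law, it gives $\dot v=\lambda_iv$. We can leave $v=0$ at arbitrarily small cost by briefly using $P_j$. If $\mathrm{KL}(\pi\|P_i)\le C\omega^2$ along the path, the infimal cost of reaching a level $v$ is therefore at most

$$
\int_0^v\frac{C\Lambda^2u^2}{\lambda_iu}\,du=\frac{C\Lambda^2v^2}{2\lambda_i}. \tag{18}
$$

(a) Take any pair, ordered so that $f=f_{ij}\le1/2$. Put $D=-\ln(1-f)/\lambda_j$, so that $D\le2f/\lambda_j$.

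For $v\le1/(2\Lambda)$, the control $\pi$ is a mixture of $P_i$ and $P_j$. Bounding KL divergence by $\chi^2$ divergence, we may take $C=4\chi^2(P_j\|P_i)$. The bound (18) is then at most $C'v^2/\lambda_j$, where $C'=C\Lambda^3/2$.

Let $c=\min\{1/\Lambda,K_{ji}/C'\}$, which depends only on the task and the ordered pair. Use $\pi$ up to $v=cf$, and then use $P_j$. The second stage lasts at most $D-v/\lambda_j$. Theorem 3(b) gives

$$
1\le K_{ji}\Big(D-\frac v{\lambda_j}\Big)+\frac{C'v^2}{\lambda_j}
\le K_{ji}D-\frac{K_{ji}v}{2\lambda_j}
\le K_{ji}D\Big(1-\frac c4\Big).
$$

So one delay exceeds its Bayes value by a fixed factor. By Eq. (17), no delay is below its Bayes value. Theorem 3(c) and Eq. (2) give $\kappa>1$.

(b) Here $\Lambda=(1+\theta)/(1-\theta)$ and $K:=K_{12}=K_{21}=\theta\ln\Lambda\ge2\theta^2$. For $0\le v\le1$, the mean of $\pi$ differs from that of $P_i$ by $2\omega\theta$ and lies in $[(1-3\theta)/2,(1+3\theta)/2]$. Thus $\pi$ is a probability law. On this interval $u(1-u)\ge(1-9\theta^2)/4$, so Taylor's formula gives

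$$
\mathrm{KL}(\pi\|P_i)\le\frac{8\theta^2\omega^2}{1-9\theta^2}.
$$

Apply Eq. (18) at $v=f_{ij}$. Theorem 3(b) yields

$$
\frac1{\lambda_i}\ge\frac{1-9\theta^2}{2K\Lambda^2f_{ij}^2}.
$$

With $f=f_{12}$, Theorem 3(c) and Eq. (2) now give

$$
\kappa\ge\frac{1-9\theta^2}{4\Lambda^2}\left[\frac{\ln(1/f)}{f^2}+\frac{\ln(1/(1-f))}{(1-f)^2}\right].
$$

The function $f^{-2}\ln(1/f)$ has second derivative $(5-6\ln f)/f^4>0$ on $(0,1)$. The bracket is therefore smallest at $f=1/2$, where it equals $8\ln2$. ∎

### A.5 Tasks with unbounded loss

**Theorem 5.** *Let $M\ge3$.*

*(a) For rules $P_1,P_2$ of Table 1, restrict the infimum in Eq. (3) to designs whose stimuli all have the same total waveform $T$. The resulting ratio is at least $M/(7\ln M)$.*

*(b) For all three rules of Table 1, with unrestricted designs, $\kappa\ge M/(700\ln^2M)$.*

*(c) For three Bernoulli laws with means $1/2$, $1/2+\theta$ and $3/4$, we have $\kappa\ge c\ln(1/\theta)$ for all sufficiently small $\theta>0$, where $c>0$ is absolute.*

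*Proof.* We first show that observations which cause rapid forgetting must be improbable. For any pair $(i,j)$, any law $\pi$ with $\lambda_\pi>0$, and any $s>0$,

$$
1\le\frac s{\lambda_\pi}\max\{\mathrm{KL}(\pi\|P_i),\mathrm{KL}(\pi\|P_j)\}
+e^{-s}\max\Big\{\frac{K_{ji}}{\lambda_j},\frac{K_{ij}}{\lambda_i}\Big\}. \tag{19}
$$

To prove this, start two paths at $y_i$ and $y_j$. Apply $\pi$ to both for time $s/\lambda_\pi$, which multiplies their separation by $r=e^{-s}$. Then apply $P_j$ to the first for time $r/\lambda_j$, and $P_i$ to the second for time $r/\lambda_i$. The second endpoint minus the first is

$$
(y_i-y_j)(1-e^{-r}-re^{-r})>0.
$$

Hence the first ends below zero or the second ends above zero. Theorem 3(b), applied to that path, proves Eq. (19).

The divergences in Table 1 are symmetric, with

$$
K_{12}=\tanh(M/2),\qquad K_{13}=0.4\,(1-1/M)\ln(7/3),\qquad K_{23}=K_{12}+K_{13}.
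$$

In particular, $0.9\le K_{12}\le1$ and $1/5\le K_{13}\le1/2$.

Let $F$ be $P_1$ conditioned on $\{x_1,x_2\}$. Then $\mathrm{KL}(F\|P_1)=\mathrm{KL}(F\|P_2)=-\ln(1-1/M)\le2/M$, and $\lambda_1,\lambda_2\ge\lambda_F/2$. Apply Eq. (19) to the pair $(1,2)$ with $s=\ln M$. This gives

$$
\lambda_F\le\frac{2\ln M+2}M\le\frac{4\ln M}M, \tag{20}
$$

a bound that also holds if $\lambda_F=0$.

(a) Equal total waveforms make $\lambda$ constant, and hence equal to $\lambda_F$. By Eq. (17),

$$
\frac{D_{12}+D_{21}}2\ge\frac{\ln2}{\lambda_F}\ge\frac{M\ln2}{4\ln M}.
$$

The Bayes constant in Eq. (2) is $1/K_{12}\le1/0.9$. The claim follows because $0.9\ln2/4>1/7$.

(b) Let $H$ be $P_1$ conditioned on $\{x_3,x_4\}$. Then $\mathrm{KL}(H\|P_1)=\mathrm{KL}(H\|P_3)=\ln M$, and $\lambda_1,\lambda_3\ge\lambda_H/M$. Eq. (19), for the pair $(1,3)$ with $s=\ln M$, gives

$$
\lambda_H\le\ln^2M+1\le2\ln^2M.
$$

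Combining this with Eq. (20),

$$
\lambda_1\le\lambda_F+\frac{\lambda_H}M\le\frac{6\ln^2M}M,\qquad
\lambda_3\le\frac73\lambda_1\le\frac{14\ln^2M}M.
$$

One of $f_{13},f_{31}$ is at least $1/2$. By Eq. (17), one of $D_{13},D_{31}$ is therefore at least $M\ln2/(14\ln^2M)$. The Bayes constant is at most $5$, so Theorem 3(c) gives

$$
\kappa\ge\frac{M\ln2}{6\cdot5\cdot14\,\ln^2M}\ge\frac M{700\ln^2M}.
$$

(c) Take $\theta\le1/8$ and consider the pair $(1,2)$. One of $f_{12},f_{21}$ is at most $1/2$. Eq. (17) then shows that one of $\lambda_1,\lambda_2$ is $O(\theta^2)$. The likelihood ratios are uniformly bounded, so $\lambda_1=O(\theta^2)$.

Since $P_3=P_1+(P_2-P_1)/(4\theta)$ and $y_2<0$,

$$
\lambda_3y_3=\lambda_1y_1+\frac{\lambda_2y_2-\lambda_1y_1}{4\theta}\le-\Big(\frac1{4\theta}-1\Big)\lambda_1y_1.
$$

Also $\lambda_3\le3\lambda_1/2$, and therefore $1-y_3/y_1\ge1/(6\theta)$. It follows that

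$$
D_{31}\ge\frac1{\lambda_1}\ln\frac1{6\theta}\ge c'\,\theta^{-2}\ln\frac1\theta
$$

for small $\theta$ and an absolute $c'>0$. The Bayes constant in Eq. (2) is $O(\theta^{-2})$, so Theorem 3(c) proves the claim. ∎
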